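# Explicit Lower Bounds for Approximating 3-Cycle Covers under Randomized Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-cycle cover partitions the nodes of a directed graph into cycles with at least $k$ nodes each. Bläser and Manthey showed that finding a 3-cycle cover of maximum weight is APX-complete. They asked how well one of minimum weight can be approximated under the triangle inequality.

Assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$, we prove that the first problem has no polynomial time $\frac{49}{50}$-approximation, even with weights zero and one, and that the second has no polynomial time $\frac{34}{33}$-approximation. Under the same assumption, the second bound rises to $\frac{21}{20}$ for $k$-cycle covers with $k\ge10$ and for the asymmetric TSP with triangle inequality. The best published bound for the latter is $\frac{75}{74}$, assuming $\mathsf P\ne\mathsf{NP}$.

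## 1 Introduction

Consider a complete directed graph with nonnegative edge weights. A *$k$-cycle cover* is a set of cycles, each with at least $k$ nodes, that together visit every node exactly once. Max-$k$-DCC asks for the heaviest such cover. Min-$k$-DCC asks for the lightest one, and here we always require the triangle inequality. If the cover must be a single cycle, we obtain the asymmetric traveling salesman problems Max-ATSP and Min-ATSP.

For $k=2$, both cycle cover problems are assignment problems. We study how much approximability is lost by forbidding just the cycles of length two.

### 1.1 Previous Results

Bläser and Manthey [2] approximated Max-3-DCC within $\frac35-\epsilon$. Kaplan et al. [6] reached $\frac23$, and Bläser, Ram, and Sviridenko [4] reached $\frac34$. For Min-3-DCC, a factor of two is noted in [2], where the approximability of this problem is posed as an open question.

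The known lower bounds are qualitative. Max-3-DCC is APX-complete, even with the triangle inequality [2]. Combined with the gap of Berman and Karpinski [1] for cuts in cubic graphs, that proof excludes factors above roughly $1-1/35000$. APX-hardness was later shown for weights zero and one, for minimization with weights one and two [3], and for other sets of admissible cycle lengths [10].

Better constants are known for tours, assuming $\mathsf P\neq\mathsf{NP}$. Karpinski and Schmied proved the bound $\frac{203}{204}$ for Max-ATSP [9]. They also proved $\frac{205}{206}$ for Max-ATSP with weights zero and one, and $\frac{207}{206}$ for Min-ATSP with weights one and two [8]. For general Min-ATSP, Karpinski, Lampis, and Schmied [7] raised the bound $\frac{117}{116}$ of Papadimitriou and Vempala [11] to $\frac{75}{74}$.

### 1.2 Our Results

Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial time algorithm achieves any of the following factors.

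| Problem | Weights | Factor |
|---|---|---|
| Max-$k$-DCC ($k\ge3$), Max-ATSP | $0,1$ | $49/50$ |
| Max-$k$-DCC ($k\ge3$), Max-ATSP | $1,2$ | $99/100$ |
| Min-$k$-DCC ($k\ge3$), Min-ATSP | $1,2$ | $51/50$ |
| Min-$k$-DCC ($k\ge3$) | triangle inequality | $34/33$ |
| Min-$k$-DCC ($k\ge10$), Min-ATSP | triangle inequality | $21/20$ |

For tours, these gaps are about four times the published ones. Our assumption is stronger than $\mathsf P\ne\mathsf{NP}$ because our reduction is randomized.

Like [7, 8, 11], we start from Håstad's systems of linear equations [5]. We borrow the three-node parity gadget from [8], and the use of long two-way paths to force a traversal from [7, 11]. Random sparsification in hardness proofs appears in the work of Trevisan [12].

The improvement has two sources. First, one parity gadget suffices to check an equation twice. Second, we use no amplifier graphs. The copies of a variable merely form a ring and are attached to the equations at random. We never round a solution to a consistent assignment. Instead, we show that the rings have too few cheap configurations for any of them to fit the random attachment.

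## 2 The Reduction

Consider systems of linear equations modulo 2 with exactly three variables per equation. In a *yes-system*, some assignment satisfies at least a fraction $1-\epsilon$ of the equations. In a *no-system*, no assignment satisfies more than a fraction $\frac12+\epsilon$. For every $\epsilon>0$, it is NP-hard to distinguish the two [5, Theorem 5.4]. We fix $\epsilon=10^{-6}$.

We order the variables of each equation and list the equation with all three cyclic shifts of this order. Let $m$ be the resulting number of equations, and let $\deg(x)\geq1$ count those containing $x$. Asymptotic statements refer to $m\to\infty$. We can make $m$ large by repeating the system.

An equation on $x_1,x_2,x_3$ can be written in exactly four ways as $\ell_1\oplus\ell_2\oplus\ell_3=1$ with $\ell_i\in\{x_i,\bar x_i\}$. We call these its *forms*.

### 2.1 The Graph

We construct a random directed graph $G_j$, where $j=3$ or $j=9$. A *switch* is a row of $j$ nodes in which consecutive nodes are joined in both directions. These edges are *inner* edges. The first and the last node are the *ends* of the switch. All other edges of $G_j$ are *outer* edges and join ends of different switches.

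*Rings.* For a variable $x$, let $L_x=2m\deg(x)$. The ring of $x$ consists of switches $R_1,S_1,\dots,R_{L_x},S_{L_x}$ in cyclic order. The $R_i$ are *receivers* and the $S_i$ are *senders*. These two sets are the *sides* of the ring. The two ends of a ring switch are called its *$x$-port* and its *$\bar x$-port*. For each $i$ we add two edges, called *wires*:

- from the $\bar x$-port of $R_i$ to the $\bar x$-port of $S_i$;
- from the $x$-port of $R_{i+1}$ to the $x$-port of $S_i$.

Thus every port lies on exactly one wire.

*Gadgets.* For each form $\ell_1\oplus\ell_2\oplus\ell_3=1$ of each equation, we create $m$ gadgets. There are $M=4m^2$ gadgets in total. A gadget has one new switch, with ends $u$ and $v$, and six placeholders called *slots*. For $i=1,2,3$, slot $p_i$ stands for an $\ell_i$-port of a sender, and slot $q_i$ for an $\ell_i$-port of a receiver. The outer edges of the gadget form two *hubs*:

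$$
\begin{aligned}
\text{first hub: }&(p_1,u),\ (p_2,u),\ (p_1,q_3),\ (p_2,q_3),\ (u,q_3),\\
\text{second hub: }&(v,q_1),\ (v,q_2),\ (p_3,q_1),\ (p_3,q_2),\ (p_3,v).
\end{aligned}
$$

*Attachment.* A *class* is given by a variable $x$, one of its two literals, and one side of its ring. It has $L_x$ ports and $L_x$ slots. Independently for each class, we identify the slots with the ports by a uniformly random bijection.

The rings contain $3M$ switches altogether. In particular, $G_3$ has $12M$ nodes.

### 2.2 Routings

A *routing* is a set of edges with all in- and outdegrees at most one that runs through every switch from one end, the *entry*, to the other, the *exit*. A *defect* is an entry without incoming edge or an exit without outgoing edge.

A *valuation* gives each ring switch a value in $\{0,1\}$. In the ring of $x$, the $x$-port of a switch is labeled with this value and the $\bar x$-port with its complement. A routing defines a valuation, in which the ports labeled 1 are the exits of the senders and the entries of the receivers.

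Writing $[p]$ for the label of $p$, we set for each gadget

$$
A=[p_1]+[p_2]-[q_3],\qquad A'=[q_1]+[q_2]-[p_3],\qquad
\varphi=\min_{\delta=\pm1}\bigl(|A-\delta|+|A'-\delta|\bigr).
$$

A hub is *odd* if its three labels have odd sum. The first hub is odd exactly if $A=\pm1$, and $A=-1$ holds only for the labels $(0,0,1)$. The same is true for the second hub and $A'$.

A *disagreement* is a wire between switches of different values. The *cost* of a valuation is its number of disagreements plus the sum of $\varphi$ over all gadgets.

**Lemma 1.** *The cost of a valuation is the minimum number of defects among the routings that define it.*

*Proof.* Fix the directions of all switches. An outer edge can be used only if it leads from an exit to an entry. A port labeled 0 can then use only its wire, and a port labeled 1 only its hub.

A wire with labels $0,0$ serves both of its ports, and a wire with labels $1,1$ is not needed. A disagreement causes exactly one defect.

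In a gadget, let $\delta=1$ if $u$ is the entry and $\delta=-1$ otherwise. The first hub has to serve $[p_1]+[p_2]+\frac{1-\delta}2$ exits and $[q_3]+\frac{1+\delta}2$ entries. It contains all edges from the former to the latter, so the least possible number of defects there is $|A-\delta|$. For the second hub it is $|A'-\delta|$. □

**Lemma 2.** *For a yes-system, with probability $1-o(1)$, the graph $G_j$ has a routing that consists of at most $2\epsilon M$ paths and no cycles.*

*Proof.* Give all switches in the ring of $x$ the value of $x$ in a best assignment. There are no disagreements. A gadget has $\varphi=0$ if its equation holds and $\varphi=2$ otherwise. So some routing has at most $2\epsilon M$ defects, and hence at most $\epsilon M$ paths. The labels of the slots do not depend on the bijections. We may therefore choose the edges of this routing in every gadget before drawing the bijections.

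Every cycle of the routing contains a sender. Follow the routing from a fixed sender $S$ and reveal the bijections only as needed. In each of the first $r$ steps into a receiver slot, its port is uniform among at least $2m-r$ candidates. Only one port closes the cycle, namely the entry of the receiver preceding $S$. Thus $S$ lies on a cycle with at most $r$ senders with probability at most $r/(2m-r)$.

For $r=\lceil\sqrt m\rceil$, the expected number of cycles is therefore at most $\frac32M\bigl(\frac r{2m-r}+\frac1r\bigr)=o(M)$. Apply Markov's inequality and delete one outer edge from each cycle. □

### 2.3 The Random Attachment

Fix any labeling of the ports by 0 and 1. It need not come from a valuation. The bijections pass the labels on to the slots. In the *independent model*, each slot instead receives the label of a uniformly random port of its class, independently of all other slots. We denote expectation in this model by $\mathrm E'$.

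There are at most $3m$ variables, and $L_x\le2m^2$. Hence any product over the variables of a fixed polynomial in $L_x$ is $e^{o(M)}$.

**Lemma 3.** *Every nonnegative function $X$ of the slot labels satisfies $\mathrm E X\le e^{o(M)}\,\mathrm E'X$. The factor does not depend on $X$ or on the labeling.*

*Proof.* Suppose that $a$ of the $L$ ports of a class are labeled 1. In the independent model, $a$ is a most likely number of slots labeled 1, so it occurs with probability at least $1/(L+1)$. Conditioned on this event for all classes, the two models agree. Hence the factor $\prod_x(L_x+1)^4$ suffices. □

Consider one side of the ring of $x$. Let $\alpha$ and $\bar\alpha$ be the fractions of its $x$-ports and $\bar x$-ports labeled 1, and put $\eta=\alpha+\bar\alpha-1$. For a valuation, $\eta=0$. For a hub $H$, let $P_H$ be the probability that it is odd in the independent model.

**Lemma 4.** *For a no-system and any labeling,*

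$$
\sum_H P_H\le(1+6\epsilon)M+\frac13\sum_{\text{sides}}L_x|\eta|^3 .
$$

*Proof.* Encode true as $1$ and false as $-1$. Equation $e$ then reads $b_ex_1x_2x_3=1$ for some sign $b_e$. For a real function $f$ on the variables, let $Q(f)$ be the average of $b_ef(x_1)f(x_2)f(x_3)$ over all equations. We have $Q(f)\le2\epsilon$ for all $\pm1$-valued $f$. Since $Q$ is odd and multilinear, $|Q(f)|\le2\epsilon$ whenever $|f|\le1$.

Let $|f|,|g|\le1$. Because the system contains all cyclic shifts,

$$
\frac1m\sum_e b_ef(x_1)f(x_2)g(x_3)=\frac{Q(f+g)-Q(f-g)-2Q(g)}6\le6\epsilon. \tag{1}
$$

Now let $f(x)$ and $g(x)$ be the values of $\alpha-\bar\alpha$ for the senders and the receivers of $x$, respectively. The forms of $e$ correspond to the sign vectors with $s_1s_2s_3=b_e$. For a first hub, whose three sides have values $\eta_1,\eta_2,\eta_3$,

$$
2P_H-1=(\eta_1+s_1f(x_1))(\eta_2+s_2f(x_2))(\eta_3+s_3g(x_3)).
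$$

The average of this over the four forms is $\eta_1\eta_2\eta_3+b_ef(x_1)f(x_2)g(x_3)$. For second hubs, exchange $f$ and $g$.

Sum over the $2M$ hubs, using (1) and $\eta_1\eta_2\eta_3\le\frac13\sum_i|\eta_i|^3$. The claim follows because each side fills $2L_x$ slots. □

## 3 A Lower Bound for Max-3-DCC

Give weight one to the edges of $G_3$ and weight zero to all other pairs of nodes. Throughout this section, $\lambda=\frac17$. A valuation is *smooth* if no switch differs in value from both of its neighbors in the ring.

**Lemma 5.** *If there is a 3-cycle cover of weight $12M-D$, then there is a smooth valuation of cost at most $2D$.*

*Proof.* Let $F$ be the set of edges of weight one in the cover. Consider a switch with nodes $u,w,v$. If $F$ has two edges at $w$, then it runs through the switch, since it contains no 2-cycle.

Otherwise, by symmetry, the inner edges in $F$ form a subset of $\{(u,w),(w,v)\}$. Add the missing ones. Each added edge conflicts with at most one edge of $F$, which is an outer edge and which we delete. Treating all switches in this way gives a routing with at least $12M-D$ edges, and thus with at most $2D$ defects. By Lemma 1, its valuation costs at most $2D$.

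If a switch differs from both neighbors, flip its value. This removes two disagreements. It changes two labels, each of which raises $\sum\varphi$ by at most one. Repeating this step yields a smooth valuation without increasing the cost. □

### 3.1 Rings and Gadgets

If a fraction $\alpha$ of the switches on a side have value 1, we call $2\sqrt{\alpha(1-\alpha)}$ the *spread* of that side. Let $\mu_x\in[0,1]$ be the smaller of the two spreads in the ring of $x$. A large spread allows many valuations of a ring, but it also makes the two hubs of a gadget likely to conflict. The next two lemmas quantify these effects.

**Lemma 6.** *Summing over the smooth valuations of the ring of $x$, we have*

$$
\sum\lambda^{\#\text{disagreements}}\,(9/7)^{-\mu_xL_x}\le4(L_x+1)^2 .
$$

*Proof.* Write $L=L_x$. Fix a side that attains $\mu_x$, and fix its numbers $a$ of ones and $b=L-a$ of zeros. There are at most $2(L+1)$ choices, and $\mu_xL=2\sqrt{ab}$.

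At most $L\binom ai\binom bi$ cyclic sequences with $a$ ones and $b$ zeros have $2i$ changes. By smoothness, a switch on the other side is determined unless it lies at a change. So each sequence has at most $4^i$ smooth extensions, each with $2i$ disagreements.

Let $c=\lceil\sqrt{ab}\rceil$. From $(a-r)(b-r)\le(\sqrt{ab}-r)^2$ for $0\le r\le\min(a,b)$, we get $\binom ai\binom bi\le\binom ci^2$. Hence

$$
\sum_i L\binom ai\binom bi(2\lambda)^{2i}\le L(1+2\lambda)^{2c}\le 2L\,(9/7)^{\mu_xL}. \qquad\square
$$

For $\mu\in[0,1]^3$, put $d_i=\mu_i^2/2$ and

$$
\Psi(\mu)=d_1d_2+d_1d_3+d_2d_3-3d_1d_2d_3 .
$$

This is the probability that exactly two of three independent events with probabilities $d_1,d_2,d_3$ occur. Since all $d_i\le\frac12$, it is nondecreasing in each $\mu_i$.

Fix a valuation and an equation $e$, and let $\mu_e=(\mu_{x_1},\mu_{x_2},\mu_{x_3})$. In the independent model, the labels of a first hub are the truth values of its literals under a random assignment $z\in\{0,1\}^3$. The distribution $\pi$ of $z$ is a product distribution and is the same for all four forms. The second hub similarly uses an independent $z'$ with distribution $\pi'$.

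Let $P$ and $P'$ be the probabilities that $z$ and $z'$ solve $e$. These are the values $P_H$ of the two hubs. Let $\Phi_e$ be the average of $\mathrm E'\lambda^\varphi$ over the four forms.

**Lemma 7.** $\displaystyle\Phi_e\le\frac{16}{49}\cdot\frac{\exp\bigl(\frac32(P+P'-1)\bigr)}{1+\frac34\Psi(\mu_e)}$.

*Proof.* Each hub that is not odd contributes at least one to $\varphi$. Suppose that $z$ and $z'$ are distinct solutions of $e$, and let $\rho$ be the probability of this event. Then $z$ produces the labels $(0,0,1)$ in one form, and $z'$ does so in another. Both of these forms have $\varphi=2$, so the average of $\lambda^\varphi$ is $1-\frac{24}{49}$. Therefore

$$
\Phi_e\le\frac{(1+6P)(1+6P')}{49}-\frac{24}{49}\rho .
$$

With sums ranging over the solutions of $e$, put $\rho_1=P^2-\sum\pi(z)^2$ and $\rho_2=P'^2-\sum\pi'(z)^2$. By the Cauchy–Schwarz inequality, $\sum\pi(z)\pi'(z)+\sqrt{\rho_1\rho_2}\le PP'$. This means $\rho\ge\sqrt{\rho_1\rho_2}$.

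The number $\rho_1$ is the probability that two independent samples from $\pi$ are distinct solutions. Such samples differ in exactly two coordinates. Conditioned on differing in two given coordinates and agreeing in the third, both are solutions with probability $\frac12$. The samples differ in coordinate $i$ with probability half the squared spread of the corresponding side. By monotonicity, $\rho_1\ge\frac12\Psi(\mu_e)$, and the same holds for $\rho_2$.

With $t=(1+3P+3P')/4$ and $r=\frac34\Psi(\mu_e)$, we obtain $\Phi_e\le\frac{16}{49}(t^2-r)$. It remains to show $(t^2-r)(1+r)\le e^{2(t-1)}$. For $t\le1$, the left side is at most $t^2$, and $t\le e^{t-1}$. For $t\ge1$, it is at most $\bigl(\frac{t^2+1}2\bigr)^2$, and $\frac{t^2+1}2\le e^{t-1}$. □

### 3.2 Combining the Estimates

**Lemma 8.** *Let $\mu\in[0,1]^3$ and $\sigma=\mu_1+\mu_2+\mu_3$. Then*

$$
(9/7)^{\sigma/2}\le(9/7)^{35/48}\bigl(1+\tfrac34\Psi(\mu)\bigr).
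$$

*Proof.* We first prove

$$
16\Psi(\mu)-3\sigma\ge-\tfrac{35}8. \tag{2}
$$

Write $\mu=(a,s+h,s-h)$, where $a$ is the largest coordinate and $0\le h\le s$. Then

$$
\Psi(\mu)-\Psi(a,s,s)=h^2\Bigl(\tfrac{a^2}2-\bigl(1-\tfrac32a^2\bigr)\tfrac{2s^2-h^2}4\Bigr)\ge0,
$$

so we may assume $h=0$. With $c=8s^2-6s^4$, the left side of (2) equals $(ca^2-3a)+(4s^4-6s)$.

If $s^2\ge\frac13$, then $c\ge2$, and the first term is at least $-\frac98$. The second is at least $-\frac92(3/8)^{1/3}>-\frac{13}4$.

If $s^2\le\frac13$, then $c\le2$, and

$$
ca^2-3a-(c-3)=(1-a)\bigl(3-c(1+a)\bigr)\ge(1-a)(1-2a)\ge-\tfrac18 .
$$

The left side of (2) is then at least

$$
8s^2-2s^4-6s-\tfrac{25}8\ \ge\ \tfrac{22}3s^2-6s-\tfrac{25}8\ \ge\ -\tfrac{27}{22}-\tfrac{25}8\ >\ -\tfrac{35}8 .
$$

This proves (2).

The lemma is trivial for $\sigma\le\frac{35}{24}$. For larger $\sigma$, (2) gives $1+\frac34\Psi(\mu)\ge1+\frac9{64}\bigl(\sigma-\frac{35}{24}\bigr)$. Since $(9/7)^{\sigma/2}$ is convex, it suffices to check $\sigma=3$. There we have $(9/7)^{37/48}<1.215<1+\frac9{64}\cdot\frac{37}{24}$. □

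**Lemma 9.** *For a no-system, with probability $1-o(1)$, every 3-cycle cover has weight less than $11.7598M$.*

*Proof.* Let $Z$ be the sum of $\lambda^{\text{cost}}$ over all smooth valuations. Fix one of them. By Lemma 3 and the inequality of arithmetic and geometric means,

$$
\mathrm E\,\lambda^{\sum\varphi}\le e^{o(M)}\prod_e\Phi_e^{4m}.
$$

Let $\sigma_e$ be the sum of the coordinates of $\mu_e$. Then $\sum_x\mu_xL_x=4m\sum_e\sigma_e/2$. Lemmas 7 and 8, together with Lemma 4 for $\eta=0$, give

$$
(9/7)^{\sum_x\mu_xL_x}\prod_e\Phi_e^{4m}
\le\Bigl(\tfrac{16}{49}\,(9/7)^{35/48}\,e^{9\epsilon}\Bigr)^M\le e^{-0.9359M}.
$$

Summing over the valuations with Lemma 6 yields $\mathrm EZ\le e^{-0.9359M+o(M)}$.

A smooth valuation of cost at most $0.4804M$ would force $Z\ge7^{-0.4804M}\ge e^{-0.935M}$. By Markov's inequality, this has probability $o(1)$. Now apply Lemma 5. □

**Theorem 1.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$, and fix $k\ge3$. No polynomial time algorithm approximates*

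1. *Max-$k$-DCC or Max-ATSP with weights zero and one within $\frac{49}{50}$,*
2. *Max-$k$-DCC or Max-ATSP with weights one and two within $\frac{99}{100}$, or*
3. *Min-$k$-DCC or Min-ATSP with weights one and two within $\frac{51}{50}$.*

*Proof.* For a yes-system, join the paths of Lemma 2 into a tour. It has weight at least $(12-2\epsilon)M$ and is feasible for all of the problems. For a no-system, Lemma 9 applies to every feasible solution. Since $\frac{49}{50}(12-2\epsilon)>11.7598$, an algorithm as in the first claim would distinguish the two cases with probability $1-o(1)$.

For the other claims, replace each weight $w$ by $1+w$ or $2-w$, respectively. We have $\frac{99}{100}(24-2\epsilon)>23.7598$ and $\frac{51}{50}(12+2\epsilon)<12.2402$. □

## 4 Lower Bounds for Minimum Weight Cycle Covers

In a shortest path metric, a solution cannot cheaply end a path at one place and resume at another. This leads to larger gaps. We treat two settings at once.

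- **Setting I.** Here $k=3$. The graph is $G_3$, and all its edges have length 1.
- **Setting II.** Here $k=10$ and the graph is $G_9$. Inner edges have length $\frac18$. Outer edges entering the switch of a gadget have length $\frac14$. All other edges have length 1.

The weight of a pair of nodes is the minimum of 16 and their directed distance. These weights obey the triangle inequality.

Let $h$ be the length of an inner edge, and let $W=(j-1)h$. Thus $W=2$ in Setting I and $W=1$ in Setting II. The *base* of a switch is $W$ plus the length of an outer edge entering it. The bases add up to $B=12M$ in Setting I and to $B=7.25M$ in Setting II.

### 4.1 Charging the Switches

Take a $k$-cycle cover. Replace each edge of weight less than 16 by a shortest path, and call the remaining edges *jumps*. We obtain closed walks that visit all nodes. Each of them contains at least $k$ distinct nodes.

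The *charge* of a switch is the total length of the traversed edges of $G_j$ that end in it, plus 8 for each endpoint of a jump in it, minus its base. Edges are counted with multiplicity. The charges add up to the weight of the cover minus $B$.

We record only part of this solution. A wire is labeled $0$, $1$, or $*$ if it is used zero times, once, or more often. A port is labeled with the parity of the number of uses of its hub edges. We call any such labeling of all wires and ports a *pattern*.

The *price* of a pattern is a sum over all switches. A ring switch pays according to Table 1. The switch of a gadget pays 0 if both hubs are odd, 1 if neither is odd, and 5 otherwise.

| Wires | I: ports 00 | I: ports 11 | I: unequal | II: ports 00 | II: ports 11 | II: unequal |
|---|---|---|---|---|---|---|
| $0,0$ | 1 | 5 | 5, 5 | 5 | 5 | 5, 5 |
| $0,1$ | 5 | 5 | 0, 2 | 5 | 5 | 0, 1 |
| $1,1$ | 1 | 1 | 5, 5 | 1 | 7/4 | 5, 5 |
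| $0,*$ | 3 | 1 | 2, 2 | 2 | 1 | 2, 2 |
| $1,*$ | 3 | 3 | 2, 2 | 3 | 3 | 2, 2 |
| $*,*$ | 3 | 3 | 4, 4 | 3 | 3 | 4, 4 |

**Table 1.** The price of a ring switch, by the labels of its two wires and its two ports. The columns "unequal" cover two port labelings each. The price 0 applies when the port on the unused wire has label 1.

**Lemma 10.** *A $k$-cycle cover of weight $B+D$ yields a pattern of price at most $D$.*

*Proof.* We show that no switch pays more than its charge. A switch containing an endpoint of a jump has charge at least $8-3=5$, which is enough.

Consider any other switch, with ends $u$ and $v$. Let $i_u,i_v,o_u,o_v$ count the uses of outer edges into and out of its ends. Put

$$
\tau=i_u+i_v=o_u+o_v,\qquad \nu=i_u-o_u=o_v-i_v .
$$

In Setting II we have $\tau\ge1$, because a switch has fewer than $k$ nodes.

Each pair of opposite inner edges carries net flow $\nu$. If $\nu\ne0$, the inner edges therefore contribute length at least $|\nu|W$.

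If $\nu=0$, each pair is either unused or used at least twice. Two unused pairs would isolate a set of fewer than $k$ nodes, so at most one pair is unused. If none is, the inner length is at least $2W$. If one is, the inner length is at least $2W-2h$. In this case both parts of the switch have fewer than $k$ nodes, so $i_u,i_v,o_u,o_v$ are all positive.

For a ring switch, we conclude:

(a) The charge is at least $\tau-1$.

(b) If $\nu$ is even, the charge is at least $\tau-1+W-2h$.

(c) If $\nu$ is even and one of the two wires is unused, the charge is at least $\tau-1+W$.

Here $\tau$ is the total use of the two wires, and the two port labels are equal exactly if $\tau$ is even. The entries 5 in Table 1 cannot occur, either by parity, or because $\tau=0$ forces the port labels 00, or because $\tau\ge1$ in Setting II.

Rule (b) gives the entry for wires $1,1$ with ports 11. Rule (c) gives the entries for wires $0,*$ with ports 00, the entry 1 for wires $0,0$, and the second entries under "unequal" for wires $0,1$. All other entries follow from (a).

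For the switch of a gadget, counting the uses of hub edges shows that both hubs have the parity of $\nu$. If $\nu$ is odd, then $\tau\ge1$ and the charge is nonnegative. If $\nu$ is even, then either the inner length is at least $2W$, or it is at least $2W-2h$ and $\tau\ge2$. The charge is then at least $\min(4,\,2+2)-3=1$ in Setting I, and at least $\min(2+\frac14,\,\frac74+\frac12)-\frac54=1$ in Setting II. □

### 4.2 Counting Patterns

From now on, $\lambda=\frac1{20}$.

**Lemma 11.** *Suppose that the hubs of a gadget are odd with probabilities $P$ and $P'$ in the independent model. Then its price satisfies*

$$
\mathrm E'\lambda^{\text{price}}\le(\lambda+\lambda^5)\,e^{1.671(P+P')}.
$$

*Proof.* Let $q(P)=20P^2+(1-P)^2$. By the Cauchy–Schwarz inequality, the expectation is at most

$$
PP'+\lambda(1-P)(1-P')+\lambda^5\le\lambda\sqrt{q(P)q(P')}+\lambda^5 .
$$

So it suffices to show $q(P)\le e^{3.342P}$ on $[0,1]$.

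For $P\le\frac13$, we have $q(P)\le1+3.34P+5.5P^2\le e^{3.34P}$. For $P\ge\frac13$, the function $\ln q$ is concave, since $qq''-q'^2=38+84P-882P^2<0$. Its tangent at $\frac59$ gives

$$
\ln q(P)\le\ln\tfrac{172}{27}+\tfrac{144}{43}\bigl(P-\tfrac59\bigr)\le3.349P-0.008\le3.342P. \qquad\square
$$

The two ports of a switch may now carry equal labels. The rings must therefore absorb the terms $|\eta|^3$ of Lemma 4.

**Lemma 12.** *Consider a ring with $L$ switches per side, and let $\eta,\eta'$ belong to its two sides. Summing over all labelings of its wires and ports, we have*

$$
\sum\lambda^{\text{price of the ring}}\;e^{0.56L(|\eta|^3+|\eta'|^3)}\le12\cdot1.0815^{2L}.
$$

*Proof.* If $r$ switches of a side have equal port labels, then $|\eta|\le r/L$. By convexity, $y^3\le\max\bigl(\frac y{36},\frac{43y-7}{36}\bigr)$ for $y\in[0,1]$. Hence

$$
e^{0.56L|\eta|^3}\le1.016^{\,r}+0.9^L\cdot1.96^{\,r}. \tag{3}
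$$

Define a symmetric matrix $T(\gamma)$ indexed by $0,1,*$. If Table 1 lists the four prices $c_1,c_2,c_3,c_4$ for a pair of wire labels, the corresponding entry is $\gamma(\lambda^{c_1}+\lambda^{c_2})+\lambda^{c_3}+\lambda^{c_4}$. With $r$ and $r'$ referring to the two sides,

$$
\sum\lambda^{\text{price of the ring}}\,\gamma^r\gamma'^{\,r'}
=\operatorname{tr}\bigl((T(\gamma)T(\gamma'))^L\bigr)\le3\|T(\gamma)\|^L\|T(\gamma')\|^L, \tag{4}
$$

where $\|\cdot\|$ is the spectral norm.

A symmetric nonnegative matrix $T$ has norm at most $\Lambda$ if $Ty\le\Lambda y$ for some positive vector $y$. In Settings I and II, respectively, $T(1.016)$ is entrywise at most

$$
\begin{pmatrix}0.0509&1.0026&0.0560\\1.0026&0.1017&0.0053\\0.0560&0.0053&0.0003\end{pmatrix}
\quad\text{and}\quad
\begin{pmatrix}0.0001&1.0501&0.0584\\1.0501&0.0562&0.0053\\0.0584&0.0053&0.0003\end{pmatrix}.
$$

In both settings, the vector $(0.976,\,1,\,0.058)$ shows $\|T(1.016)\|\le1.0815$. Likewise, the vector $(1,\,1,\,0.1)$ shows $\|T(1.96)\|\le1.2$, so $0.9\,\|T(1.96)\|\le1.08$.

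Apply (3) to both sides of the ring, and apply (4) to each of the four resulting terms. □

**Lemma 13.** *For a no-system, in either setting, with probability $1-o(1)$ every $k$-cycle cover has weight more than $B+0.3637M$.*

*Proof.* Let $Z$ be the sum of $\lambda^{\text{price}}$ over all patterns. The set of patterns and the prices of the rings do not depend on the bijections. For a fixed pattern, Lemmas 3, 11, and 4 give

$$
\mathrm E\,\lambda^{\text{price of all gadgets}}\le e^{o(M)}\bigl((\lambda+\lambda^5)e^{1.671(1+6\epsilon)}\bigr)^M\prod_{\text{sides}}e^{0.56L_x|\eta|^3}.
$$

We sum over the patterns with Lemma 12. Since $\sum_x2L_x=3M$ and $3\ln1.0815<0.23505$,

$$
\frac{\ln\mathrm EZ}M\le-2.99572+1.67102+0.23505+o(1)=-1.08965+o(1).
$$

A pattern of price at most $0.3637M$ would force $Z\ge20^{-0.3637M}\ge e^{-1.08955M}$. By Markov's inequality, this has probability $o(1)$. Now apply Lemma 10. □

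**Theorem 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. For weights obeying the triangle inequality, no polynomial time algorithm approximates*

1. *Min-$k$-DCC within $\frac{34}{33}$ for any fixed $k\ge3$, even with weights in $\{1,\dots,16\}$, or*
2. *Min-ATSP, or Min-$k$-DCC for any fixed $k\ge10$, within $\frac{21}{20}$, even with weights in $\{1,\dots,128\}$.*

*Proof.* For a yes-system, the paths of Lemma 2 have total length at most $B$. Joining them gives a tour of weight at most $B+32\epsilon M$. For a no-system, Lemma 13 applies to every feasible solution.

In Setting I, we have $\frac{34}{33}(12+32\epsilon)<12.3637$. In Setting II, we have $\frac{21}{20}(7.25+32\epsilon)<7.6137$, and multiplying by 8 makes the weights integral. In either case, an algorithm with the stated factor would distinguish yes-systems from no-systems with probability $1-o(1)$. □

## 5 Open Problems

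The only random step of our reduction is the choice of the bijections. An explicit choice that satisfies Lemmas 2, 9, and 13 would give all of our bounds under the assumption $\mathsf P\ne\mathsf{NP}$.

We do not expect our constants to be optimal. For instance, Section 4 uses only that the two hubs of a gadget carry flows of equal parity, although in the absence of jumps the flows themselves are equal. It also remains open whether Min-$k$-DCC really becomes harder to approximate as $k$ grows from 3 to 10, as the two bounds of Theorem 2 suggest.
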